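# Collapse of the Optimal MMD-GAN Discriminator under Repulsive Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The repulsive loss of Wang, Sun and Halgamuge (2019) trains the discriminator of MMD-GAN to spread out the scores of real data, partly in order to make it injective. This study asks which discriminator the loss actually selects, and solves the problem exactly. First, for atomless real and generated distributions $P\ne Q$, the infimum of the loss is $-\max_A\,[Q(A)^2-P(A)^2]$. The optimal discriminator sends at least half of the pooled data to a single point and scatters the rest. Every local optimum in function space has this form. Second, we study the two regularizers used with the loss. The bounded kernel prevents the collapse near equilibrium, whereas a large Lipschitz bound $K$ does not. For regular densities, the bound costs $\Theta(1/K)$ with one discriminator output, $\Theta(\log K/K^2)$ with two, and $\Theta(1/K^2)$ with three or more. For the usual MMD loss, it costs $\Theta(\log K/K^2)$ with any number of outputs.

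## 1 Introduction

Generative adversarial nets (GANs) (Goodfellow et al., 2014) fit a generator to data through a second model, the discriminator. The standard way to understand a GAN loss is to solve for the best discriminator against a fixed generator. For the minimax loss, this gives a function of the likelihood ratio and identifies the objective as the Jensen–Shannon (JS) divergence.

MMD-GAN (Li et al., 2017; Bińkowski et al., 2018) compares real and generated discriminator outputs by the maximum mean discrepancy (MMD) (Gretton et al., 2012). Wang et al. (2019) observed that its discriminator pulls the real scores together. They removed the cross term of MMD and reversed the sign of the real term. The resulting repulsive loss gave markedly better images, and they interpreted it as a means of making the discriminator injective. They studied local stability, but, to our knowledge, neither the optimal discriminator nor the optimal value of this loss has been determined.

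In this paper, we determine both. When the real and generated distributions are disjoint, the discriminator separates the real samples as intended. When they overlap, it collapses the region where their likelihood ratio exceeds a threshold. At total variation (TV) distance $\tau>0$, this region holds at least a fraction $(1-\tau)/2$ of the real data. We also show that the loss has no suboptimal local optima in function space, and we find the exact order of the cost of a Lipschitz constraint for every output dimension.

Section 2 sets up the losses, and Section 3 derives the optimal discriminator. We treat regularization in Section 4 and examples in Section 5. Section 6 relates the results to earlier studies. Proofs are in the appendices.

## 2 MMD-GAN

Let $P$ and $Q$ be the real and generated distributions on a standard Borel space $\mathcal X$. Let $p,q$ be their densities with respect to a common measure, and let $\tau=\sup_B[Q(B)-P(B)]$. A discriminator is a measurable map $D:\mathcal X\to\mathbb R^d$. We use the Gaussian kernel $k(u,u')=e^{-|u-u'|^2/2}$ and write $k_D(x,y)=k(D(x),D(y))$. For finite signed measures, put

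$$\langle\alpha,\beta\rangle_D=\iint k_D\,d\alpha\,d\beta,\qquad \|\alpha\|_D^2=\langle\alpha,\alpha\rangle_D\ge0 .$$

The generator minimizes $L_G^{\rm mmd}=\|Q-P\|_D^2$. The discriminator of Wang et al. (2019) minimizes

$$L_{D,\lambda}=\lambda\|P\|_D^2-(\lambda-1)\langle P,Q\rangle_D-\|Q\|_D^2. \tag{1}$$

The case $\lambda=-1$ is the usual, or attractive, MMD loss. The case $\lambda=1$ is the repulsive loss $\|P\|_D^2-\|Q\|_D^2$. With $\nu=Q-P$ and $m=Q+\lambda P$, the loss factorizes. We define the payoff, its optimal value and the optimality gap by

$$V(D)=-L_{D,\lambda}=\langle\nu,m\rangle_D,\qquad R_\lambda=\sup_DV(D),\qquad \Delta(D)=R_\lambda-V(D). \tag{2}$$

The attractive case is elementary. If $\nu_\pm$ are the positive and negative parts of $\nu$, then

$$2\tau^2-\|\nu\|_D^2=\iint(1-k_D)\,d\nu_+d\nu_++\iint(1-k_D)\,d\nu_-d\nu_-+2\langle\nu_+,\nu_-\rangle_D. \tag{3}$$

Thus $R_{-1}=2\tau^2$, and this value is approached by sending $\{q>p\}$ and $\{q<p\}$ to two distant points. For the other losses we use the following condition.

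**Assumption 1.** $P$ and $Q$ are atomless, $P\ne Q$, and $m\ge\kappa(P+Q)$ for some $\kappa>0$.

The last requirement is automatic when $\lambda>0$. It also holds for $-1<\lambda\le0$ if $\operatorname{ess\,inf}q/p>|\lambda|$. Atoms are discussed in Appendix A.5.

## 3 Optimal Discriminator under Repulsive Loss

In this section, we solve the discriminator's problem under Assumption 1.

First, consider $\lambda=1$. A pair $(x,y)$ enters the payoff with weight $q(x)q(y)-p(x)p(y)$. The discriminator sees the position of a sample and not its origin. Two real samples are therefore attracted to each other whenever the product of their likelihood ratios $q/p$ exceeds one. The following proposition resolves the competition between attracted and repelled pairs.

**Proposition 1.** *Under Assumption 1, for every $d\ge1$,*

$$R_\lambda=\max_A\ \big(Q(A)-P(A)\big)\big(Q(A)+\lambda P(A)\big). \tag{4}$$

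*The numbers $P(A),Q(A)$ are the same for all maximizing sets $A$. Put $s=\nu(A)/m(A)\in(0,1]$ and $t=(1-\lambda s)/(1+s)<1$. Then, up to null sets,*

$$\{q>tp\}\subseteq A\subseteq\{q\ge tp\}.$$

*Moreover, $m(A)\ge m(A^c)$ and $P(A)\ge\frac12-\frac{\tau}{1+\lambda}$.*

For the repulsive loss this reads

$$R_1=\max_A\,[Q(A)^2-P(A)^2],\qquad t=\frac{P(A)}{Q(A)},\qquad P(A)+Q(A)\ge1.$$

The value does not depend on the number of outputs. The same proof covers the rational quadratic kernel and normalized mixtures of these kernels.

From now on, $A$, $s$ and $t$ are as in Proposition 1, and

$$\sigma=\nu+sm=(1+s)(Q-tP).$$

The proof rests on an exact decomposition of the gap into three nonnegative terms:

$$4s\,\Delta(D)=\iint(1-k_D)\,d\sigma_+d\sigma_+\;+\;4s\langle\sigma_-,m\rangle_D\;+\;\|\sigma_+-2sm\|_D^2. \tag{5}$$

The first term contracts the samples above the threshold. The second repels those below it from all other samples. The third fixes the mass of the resulting cluster. Every good discriminator must make all three small.

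**Proposition 2.** *Let Assumption 1 hold.*

*(a) For every $d$ and $D$, there is a point $u_0\in D(\mathcal X)$ such that*

$$\int\big(1-k(D(x),u_0)\big)\,d\sigma_++\int k(D(x),u_0)\,d\sigma_-\le\frac{4\Delta(D)}{\tau}. \tag{6}$$

*(b) Fix $d$, and suppose $\Delta(D_j)\to0$. Then there are sets $A_j$ with*

$$\operatorname{diam}D_j(A_j)\to0,\qquad P(A_j)\to P(A),\qquad Q(A_j)\to Q(A).$$

*The other scores scatter: $\sup_u m\{x\notin A_j:|D_j(x)-u|\le1\}\to0$. The generator loss converges to $\nu(A)^2\in[\tau^2/4,\tau^2]$.*

Since $t<1$, the collapsed region includes all of $\{q=p\}$, where the generator is already correct. A nearly optimal $D$ may still be one-to-one, but the kernel cannot resolve its values on this region.

Finally, we ask whether a local optimum can avoid the collapse. To represent scattered samples, we allow the score $\infty$, with $k(\infty,\cdot)=0$ and $k(\infty,\infty)=0$. Eq. 5 remains valid, so $R_\lambda$ is unchanged. Call such an extended discriminator *locally optimal* if, for some $\delta>0$, no change on a set of $m$-measure less than $\delta$ increases $V$.

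**Proposition 3.** *Under Assumption 1, every locally optimal discriminator is globally optimal. Up to null sets, it equals a constant $u_0\in\mathbb R^d$ on a maximizing set of Eq. 4, and $\infty$ elsewhere.*

In particular, a configuration with several clusters is never locally optimal, for any $d$.

## 4 Regularization on Kernel and Discriminator

Wang et al. (2019) combined the repulsive loss with 1) a bounded kernel and 2) a Lipschitz constraint imposed by spectral normalization. In this section, we examine their effects on the solution.

### 4.1 Bounded Kernel

The bounded kernel stops contracting generated pairs at distance $1/2$ and stops repelling real pairs at distance $2$. The loss becomes

$$L_D^{\text{rep-b}}=\mathbb E_{P\otimes P}\max(k_D,e^{-2})-\mathbb E_{Q\otimes Q}\min(k_D,e^{-1/8}). \tag{7}$$

It was introduced to avoid saturated gradients. It also changes the optimal discriminator.

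**Proposition 4.** *Let $P,Q$ be atomless, and let $D:\mathcal X\to\mathbb R^d$ minimize Eq. 7 to within $\varepsilon$. For independent $x,x'\sim P$,*

$$\Pr\big(|D(x)-D(x')|\le\tfrac14\big)\le12\,(2\tau+2^{-d}+\varepsilon).$$

With the ordinary Gaussian kernel, this probability has lower limit at least $(1-\tau)^2/4$ along every minimizing sequence, by Proposition 2. Thus, near equilibrium and with enough outputs, the bounded kernel separates the real scores where the repulsive loss alone does not.

### 4.2 Lipschitz Constraint and Output Dimension

Define the cost of a Lipschitz bound by

$$\Delta_{K,d}=\inf\{\Delta(D):\ D:\mathcal X\to\mathbb R^d\text{ is }K\text{-Lipschitz}\}.$$

For the attractive loss, set $t=1$.

**Assumption 2.** $\mathcal X=[0,1]^n$ with $n\ge4$. The Lebesgue densities $p\ne q$ are positive and $C^1$, and $\nabla(q/p)\ne0$ on $\{q/p=t\}$.

**Proposition 5.** *Under Assumption 2, $\Delta_{K,d}$ has the following exact order as $K\to\infty$. The constants in the upper and lower bounds do not depend on $K$ or $d$.*

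| Loss | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Repulsive, or any $\lambda$ satisfying Assumption 1 | $K^{-1}$ | $K^{-2}\log K$ | $K^{-2}$ |
| Attractive ($\lambda=-1$) | $K^{-2}\log K$ | $K^{-2}\log K$ | $K^{-2}\log K$ |

The repulsive rates have three sources. Crossing the boundary of $A$ at speed at most $K$ costs $K^{-2}$. Scattering $A^c$ within a ball of radius $O(K)$ costs at least $K^{-d}$. In two dimensions, the samples leaving the cluster also pay $K^{-2}$ in each of about $\log K$ annuli. The attractive loss only needs two distant points, and these fit on a line.

For $d\ge3$, Eq. 6 shows that the best $K$-Lipschitz discriminator satisfies

$$\int\min(1,|D-u_0|^2)\,d\sigma_+=O(K^{-2}).$$

Loosening the constraint therefore tightens the cluster.

The collapse also occurs with finite samples. Since $k_D$ is $K$-Lipschitz in each argument, replacing $P,Q$ by $P',Q'$ changes $V$ uniformly by $O\big(K[W_1(P,P')+W_1(Q,Q')]\big)$, where $W_1$ is the Wasserstein distance. Proposition 2(b) thus applies to the $K$-Lipschitz optimizers for empirical measures $P',Q'$, provided that $K\to\infty$ and this error tends to zero.

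## 5 Examples

In this section, $\lambda=1$ and all distributions are atomless.

### 5.1 Quantitative Analysis

**Proposition 6.** *The optimal payoff satisfies the sharp bounds*

$$\frac{\tau}{2-\tau}\le R_1\le\tau(2-\tau).$$

*The upper bound is attained when modes are dropped: $P=(1-\tau)Q+\tau J$ for a distribution $J\perp Q$. The lower bound is attained when modes are invented: $Q=(1-\tau)P+\tau J$ for a distribution $J\perp P$.*

The repulsive loss therefore defines a divergence equivalent to TV, although it never compares a real sample with a generated one. The two extreme cases are as follows.

| Error of the generator | $R_1$ | Generator loss $\nu(A)^2$ | Collapsed real mass $P(A)$ |
|---|---|---|---|
| Dropped modes | $\tau(2-\tau)$ | $\tau^2$ | $1-\tau$ |
| Invented modes | $\tau/(2-\tau)$ | $\tau^2/(2-\tau)^2$ | $(1-\tau)/(2-\tau)$ |

JS, TV and the optimal attractive loss each score these two errors equally. Against the optimal repulsive discriminator, the generator pays $(2-\tau)^2$ times as much for dropping modes. This factor approaches four near equilibrium.

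### 5.2 Qualitative Analysis

If $P\perp Q$, then $Q(A)=1$ and $P(A)=0$. The generated scores contract and the real scores scatter, as illustrated by Wang et al. (2019, Fig. 1b).

Now let $P=\mathcal N(0,I)$ and $Q=\mathcal N(\delta e_1,I)$ with $\delta>0$. Then $A=\{x_1>-z\}$, where $z$ maximizes $\Psi(z+\delta)^2-\Psi(z)^2$ and $\Psi$ is the standard normal distribution function. As $\delta\to0$, $z$ tends to the solution of $\Psi'(z)=z\Psi(z)$, which is about $0.506$. An arbitrarily small error in the mean thus causes about 69% of the real data to receive the same score.

## 6 Discussion

The closest earlier work is Wang et al. (2019), who introduced all the losses studied here. Our results show that the repulsive loss alone does not favor an injective discriminator near equilibrium. They do not contradict the assumption of injectivity at exact equilibrium made in that paper, since every $D$ is optimal when $P=Q$.

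Two empirical findings in that paper are consistent with our analysis. First, moving from $\lambda=-1$ to $\lambda=-0.5$ gave a large improvement. In our results, every $\lambda>-1$ has a solution of the repulsive type once $q/p$ is close to one. Second, going from one output to four reduced the Fréchet Inception distance from 22.43 to 17.87, with smaller gains afterwards. By contrast, Arbel et al. (2018) reported little effect of the output dimension on their attractive loss. Proposition 5 exhibits the same contrast in optimal values, although it does not prove a link to image quality.

Solving for the optimal discriminator follows Goodfellow et al. (2014). Jolicoeur-Martineau (2019) proved that relativistic losses define divergences, and Tong et al. (2020) studied discriminators acting on pairs. For attractive MMD, domination by TV is classical (Sriperumbudur et al., 2010), and Arbel et al. (2018) showed that injectivity is unnecessary for separating distributions. Alon et al. (2021) studied the MMD landscape for the generator. Lin et al. (2018) used the region of pairs $(P(A),Q(A))$ to show that discriminators seeing several samples penalize mode dropping. Eq. 4 is an optimization over the same region.

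Lastly, our statements concern optima over functions. Proposition 3 permits moving a small set of samples by any distance, so it does not establish convergence of gradient descent on network weights. Whether a given network reaches the collapsed solution remains open.

## References

- I. Alon, A. Globerson, A. Wiesel. On the optimization landscape of maximum mean discrepancy. arXiv:2110.13452, 2021.
- M. Arbel, D. J. Sutherland, M. Bińkowski, A. Gretton. On gradient regularizers for MMD GANs. NeurIPS, 2018.
- M. Bińkowski, D. J. Sutherland, M. Arbel, A. Gretton. Demystifying MMD GANs. ICLR, 2018.
- I. Goodfellow et al. Generative adversarial nets. NeurIPS, 2014.
- A. Gretton et al. A kernel two-sample test. JMLR, 2012.
- A. Jolicoeur-Martineau. On relativistic $f$-divergences. arXiv:1901.02474, 2019.
- C.-L. Li et al. MMD GAN: Towards deeper understanding of moment matching network. NeurIPS, 2017.
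- Z. Lin, A. Khetan, G. Fanti, S. Oh. PacGAN: The power of two samples in generative adversarial networks. NeurIPS, 2018.
- A. Lyapunov. Sur les fonctions-vecteurs complètement additives. Izv. Akad. Nauk SSSR, 1940.
- B. Sriperumbudur et al. Hilbert space embeddings and metrics on probability measures. JMLR, 2010.
- B. Sriperumbudur, K. Fukumizu, G. Lanckriet. Universality, characteristic kernels and RKHS embedding of measures. JMLR, 2011.
- S. Tong, T. Garipov, T. Jaakkola. The benefits of pairwise discriminators for adversarial training. arXiv:2002.08621, 2020.
- J. J. Uhl. The range of a vector-valued measure. Proc. AMS, 1969.
- W. Wang, Y. Sun, S. Halgamuge. Improving MMD-GAN training with repulsive loss function. ICLR, 2019. arXiv:1812.09916.

## Appendix A. Analysis of the Optimal Discriminator

We use two published facts. The range of a finite atomless $\mathbb R^2$-valued measure is compact and convex (Lyapunov, 1940). The reproducing kernel Hilbert space $\mathcal H$ of the Gaussian kernel is dense in $C_0(\mathbb R^d)$ (Sriperumbudur et al., 2011).

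Write $\phi(u)=k(\cdot,u)\in\mathcal H$, with $\phi(\infty)=0$. Assumption 1 implies $\lambda>-1$, so $m-\nu=(1+\lambda)P\ge0$. The density $v=d\nu/dm$ is bounded and at most $1$.

### A.1 Main Identity

**Lemma A.1.** *Let $s>0$ and $\sigma=\nu+sm$. Suppose that $A$ maximizes $\sigma(\cdot)$ and that $\nu(A)=s\,m(A)$. Then $R_\lambda=\nu(A)m(A)$, the set $A$ is a maximizer in Eq. 4, and Eq. 5 holds for all ordinary and extended discriminators.*

*Proof.* Substituting $\nu=\sigma_+-\sigma_--sm$ and completing the square gives

$$4s\langle\nu,m\rangle_D=\|\sigma_+\|_D^2-4s\langle\sigma_-,m\rangle_D-\|\sigma_+-2sm\|_D^2 .$$

Also $\sigma_+(\mathcal X)=\sigma(A)=2\nu(A)$, so $\sigma_+(\mathcal X)^2=4s\,\nu(A)m(A)$. Subtracting shows that $4s[\nu(A)m(A)-V(D)]$ equals the right side of Eq. 5. That side is nonnegative, because $m\ge0$, $0\le k_D\le1$ and $k_D$ is positive semidefinite. Hence $V(D)\le\nu(A)m(A)$.

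Conversely, take a Borel injection $f:\mathcal X\to[1,2]$. For any Borel set $B$, put $D_j=jf\mathbf 1_{B^c}e_1$. Then $k_{D_j}\to\mathbf 1_{B\times B}$ off the diagonal, and the diagonal is null. Dominated convergence gives $V(D_j)\to\nu(B)m(B)$. Thus $R_\lambda\ge\nu(B)m(B)$ for every $B$. ∎

### A.2 Proof of Proposition 1

By Lyapunov's theorem, $\nu(A)m(A)$ attains its maximum. The maximum is positive, as $\{q>p\}$ shows. The maximizing pair $(\nu(A),m(A))$ is unique, since the logarithm of the product is strictly concave on the positive quadrant. This pair determines $P(A)$ and $Q(A)$.

For any $B$, the segment from $(\nu(A),m(A))$ to $(\nu(B),m(B))$ lies in the range of $(\nu,m)$. Differentiating the product along it gives

$$m(A)[\nu(B)-\nu(A)]+\nu(A)[m(B)-m(A)]\le0.$$

With $s=\nu(A)/m(A)$, this says $\sigma(B)\le\sigma(A)$. Lemma A.1 now gives Eq. 4. The inclusions follow because $A$ maximizes $\sigma=(1+s)(Q-tP)$.

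Finally, $\nu(A^c)=-\nu(A)$ gives

$$0\ge\sigma(A^c)=s\,[m(A^c)-m(A)].$$

Therefore $(1+\lambda)P(A)+\nu(A)=m(A)\ge(1+\lambda)/2$. The bound on $P(A)$ follows from $\nu(A)\le\tau$. ∎

### A.3 Proof of Proposition 2

*(a)* Let $S=\sigma_+(\mathcal X)=2\nu(A)$. Since $\sigma\ge\nu$, we have $S\ge\tau$. Draw $y$ from $\sigma_+/S$ and put $u_0=D(y)$. The left side of Eq. 6 has mean

$$\frac1S\Big[\iint(1-k_D)\,d\sigma_+d\sigma_++\langle\sigma_-,\sigma_+\rangle_D\Big].$$

As $s\le1$ and $\sigma_+\le2m$, Eq. 5 bounds the bracket by $4\Delta(D)$. Some $y$ therefore satisfies Eq. 6.

*(b)* Translate each $D_j$ so that $u_0=0$. By (a), $\int\phi(D_j)\,d\sigma_+\to S\phi(0)$ in $\mathcal H$. The last term of Eq. 5 then gives

$$\int\phi(D_j)\,dm\to\frac{S}{2s}\phi(0)=m(A)\phi(0). \tag{S1}$$

The images of $m$ under $D_j$ have bounded mass, and $\mathcal H$ is dense in $C_0$. These images therefore converge vaguely to $m(A)\delta_0$.

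Together with (a), this shows that for each fixed $\varepsilon>0$, the sets $A_j=\{|D_j|\le\varepsilon\}$ satisfy

$$m(A_j)\to m(A),\qquad\sigma_+(A_j^c)\to0,\qquad\sigma_-(A_j)\to0.$$

The same holds if $\varepsilon=\varepsilon_j$ tends to zero slowly enough. Then $\sigma(A_j)\to\sigma(A)$, so $P(A_j)\to P(A)$ and $Q(A_j)\to Q(A)$.

Subtracting the contribution of $A_j$ from Eq. S1 gives $\|m|_{A_j^c}\|_{D_j}\to0$. Scattering follows because $k\ge e^{-2}$ on pairs in a unit ball. Since $v$ is bounded and $k\ge0$, also $\|\nu|_{A_j^c}\|_{D_j}\to0$. Hence $\|\nu\|_{D_j}^2\to\nu(A)^2$, and $\tau/2\le S/2=\nu(A)\le\tau$. ∎

### A.4 Proof of Proposition 3

Let $D$ be locally optimal and let $B=\{D\ne\infty\}$. Define

$$a=\int v\,\phi(D)\,dm,\qquad b=\int\phi(D)\,dm,$$

so that $V(D)=\langle a,b\rangle_{\mathcal H}$. We regard $a,b$ as continuous functions on $\mathbb R^d$, with value zero at $\infty$.

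If $m(B)=0$, sending a small subset of $\{v>0\}$ to the origin increases $V$. Thus $m(B)>0$, and $b>0$ on $\mathbb R^d$.

**Part 1: each sample takes its best score.** Put $h_x=a+v(x)b$. Moving a set $E$ to a score $u$ changes $V$ by

$$\int_E[h_x(u)-h_x(D(x))]\,dm(x)+O(m(E)^2).$$

Since $m$ is atomless, the integrand is nonpositive almost everywhere. Apply this to $\infty$ and to a countable dense set of scores. After discarding a null set,

$$h_x(D(x))\ge h_x(u)\quad\text{for all }x\text{ and all }u\in\mathbb R^d\cup\{\infty\}. \tag{S2}$$

**Part 2: $a$ is proportional to $b$.** On $B$, let $\beta(x)=b(D(x))>0$ and $r(x)=a(D(x))/\beta(x)$. Taking $u=\infty$ in Eq. S2 gives $v+r\ge0$.

Suppose $x,y\in B$ and $v(x)>v(y)$. Adding the inequalities $h_x(D(x))\ge h_x(D(y))$ and $h_y(D(y))\ge h_y(D(x))$ gives $\beta(x)\ge\beta(y)$. Hence

$$\beta(x)[v(y)+r(y)]\ge\beta(y)[v(y)+r(y)]\ge\beta(x)[v(y)+r(x)],$$

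and so $r(x)\le r(y)$.

For each $x\in B$, consider the closed interval with endpoints $v(x)$ and $r(x)$. By the previous paragraph, none of these intervals lies strictly above another. They intersect pairwise, so they have a common point $s'$. Thus $(v-s')(r-s')\le0$ on $B$. The reproducing property gives

$$\|a-s'b\|_{\mathcal H}^2=\int_B(v-s')(r-s')\beta\,dm\le0.$$

Therefore $a=s'b$.

**Part 3: $B$ is a maximizing set.** Now $h_x=(v(x)+s')b$, so Eq. S2 implies

$$\{v>-s'\}\subseteq B\subseteq\{v\ge-s'\}.$$

Thus $B$ maximizes $\nu+s'm$. Integrating $a=s'b$ over $\mathbb R^d$ gives $\nu(B)=s'm(B)$. Consequently

$$2s'm(B)=(\nu+s'm)_+(\mathcal X)\ge0.$$

The case $s'=0$ would give $\tau=0$, so $s'>0$. By Lemma A.1, $B$ maximizes Eq. 4.

**Part 4: $D$ is constant on $B$.** Since $\int_Bb(D)\,dm=\|b\|_{\mathcal H}^2$, some $u_0\in D(B)$ has $m(B)b(u_0)\ge\|b\|_{\mathcal H}^2$. Put $e=m(B)\phi(u_0)-b$. Then $\langle b,e\rangle_{\mathcal H}\ge0$.

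We use the approximate convexity argument of Uhl (1969). Fix $\varepsilon\in(0,1)$ with $\varepsilon m(B)<\delta$. Partition $B$ into countably many cells on which $v$ and $\phi(D)$ vary by at most $\eta$. Move an $\varepsilon$-fraction of the $m$-mass of each cell to $u_0$. As $\eta\to0$, the new pair $(a,b)$ converges to $(s'(b+\varepsilon e),\,b+\varepsilon e)$. Local optimality therefore gives

$$V(D)\ge s'\|b+\varepsilon e\|_{\mathcal H}^2\ge V(D)+s'\varepsilon^2\|e\|_{\mathcal H}^2.$$

Hence $e=0$, and $\int_Bk(D(x),u_0)\,dm=b(u_0)=m(B)$. This forces $D=u_0$ almost everywhere on $B$. Thus $V(D)=\nu(B)m(B)=R_\lambda$. ∎

### A.5 Discussion on Assumption 1

An atom cannot be scattered, so Eq. 4 can fail when atoms are present. The loss still identifies the data distribution, unless one atom holds a majority of the mass.

**Proposition 7.** *Let $\mathcal X$ be a compact metric space with at least two points. Let $\lambda=1$, $K>0$ and $d\ge1$. Every $Q\ne P$ admits a $K$-Lipschitz $D$ with $V(D)>0$ if and only if $P$ has no atom of mass greater than $1/2$.*

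*Proof.* Suppose $P=\alpha\delta_x+(1-\alpha)J$ with $\alpha>1/2$, where $J$ is a distribution with $J\{x\}=0$. Take $Q=(1-\alpha)\delta_x+\alpha J$. Then $V(D)=(2\alpha-1)(\|J\|_D^2-1)\le0$ for all $D$.

Conversely, suppose $Q\ne P$ and $V(D)\le0$ for all $K$-Lipschitz $D$. For a real Lipschitz function $f$,

$$V(\varepsilon fe_1)=\varepsilon^2(\operatorname{Var}_Pf-\operatorname{Var}_Qf)+O(\varepsilon^4).$$

So $\operatorname{Var}_Pf\le\operatorname{Var}_Qf$. By density in $L^2(P+Q)$, this extends to indicators and gives

$$[P(B)-Q(B)]\,[1-P(B)-Q(B)]\le0.$$

Every subset of $\{p>q\}$ with positive $P$-measure therefore has $P$-measure greater than $1/2$. Hence $\{p>q\}$ is an atom of $P$ of mass greater than $1/2$. ∎

## Appendix B. Supplementary Proofs

### B.1 Proof of Proposition 4

The TV distance between $P\otimes P$ and $Q\otimes Q$ is at most $2\tau$. Hence

$$L_D^{\text{rep-b}}\ge\mathbb E_{P\otimes P}(k_D-e^{-1/8})_+-2\tau.$$

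A maximal $1/2$-separated subset of the unit ball in $\mathbb R^d$ has $N\ge2^d$ points, by a volume comparison. By Lyapunov's theorem, $\mathcal X$ has a partition into $N$ cells, each of mass $1/N$ under both $P$ and $Q$. Map the cells to these points.

Distinct points are at distance in $[1/2,2]$, so their contributions to Eq. 7 cancel. The loss of this map is $(1-e^{-1/8})/N\le2^{-d}$. An $\varepsilon$-minimizer therefore satisfies

$$\mathbb E_{P\otimes P}(k_D-e^{-1/8})_+\le2\tau+2^{-d}+\varepsilon.$$

At score distance at most $1/4$, the integrand is at least $e^{-1/32}-e^{-1/8}>1/12$. ∎

### B.2 Proof of Proposition 6

Since $m(A)=2Q(A)-\nu(A)\le2-\nu(A)$ and $0<\nu(A)\le\tau\le1$, we have $R_1\le\tau(2-\tau)$. For dropped modes, equality holds at a set carrying $Q$ and null for $J$.

For the lower bound, let $H=\{q>p\}$, so that $m(H^c)\le2-\tau$. By Lyapunov's theorem, some $E\subseteq H^c$ carries a fraction $1/(2-\tau)$ of both $P(H^c)$ and $Q(H^c)$. Then $\nu(E^c)=\tau/(2-\tau)$ and $m(E^c)\ge1$, which proves the bound.

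For invented modes, Eq. 4 becomes $\max_{0\le z\le1}[(\tau+(1-\tau)z)^2-z^2]$. The maximum is $\tau/(2-\tau)$, attained at $z=P(A)=(1-\tau)/(2-\tau)$. ∎

## Appendix C. Proof of Proposition 5

Here $\lesssim$ and $\gtrsim$ hide constants independent of $K$ and $d$, and $K$ is large. We identify $\sigma$ with its $C^1$ density. For the attractive loss, put $\sigma=\nu$.

### C.1 Geometry of the Threshold

By Assumption 2, $\nabla\sigma\ne0$ on $\{\sigma=0\}$. Cover this set by finitely many boxes, on each of which one partial derivative is bounded away from zero. Outside these boxes, $|\sigma|$ is bounded below. Fubini's theorem gives, for all $x$ and all $a,r>0$,

$$\operatorname{vol}\{y\in\mathcal X:|\sigma(y)|\le a,\ |y-x|\le r\}\lesssim a\,r^{n-1}. \tag{S3}$$

In particular, $\operatorname{vol}\{|\sigma|\le a\}\lesssim a$, and $\{\sigma=0\}$ is null.

The function $\sigma$ takes both signs. This is clear for the attractive loss. Otherwise it follows because $A$ and $A^c$ both have positive volume. So $\sigma$ has a zero in the open cube.

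After permuting and reflecting coordinates, there is a box $I\times Y$ around this zero on which $\partial_1\sigma\gtrsim1$. Shrinking $Y$, we may assume that each line $I\times\{y\}$ has a unique zero $z(y)$, at distance $\gtrsim1$ from both ends of $I$. On these lines,

$$\pm\sigma(z(y)\pm h,\,y)\gtrsim h\qquad(h\ge0). \tag{S4}$$

### C.2 Upper Bounds for the Repulsive Loss

Let $\rho=\sigma_-$ and $F(x)=\rho(x)(1,x)\in\mathbb R^{n+1}$. The map $F$ is Lipschitz, vanishes on $A=\{\sigma\ge0\}$, and satisfies $|F|\ge\rho$. The identity

$$\rho(x)(x-y)=[\rho(x)x-\rho(y)y]-[\rho(x)-\rho(y)]y$$

shows that $|F(x)-F(y)|\gtrsim\rho(x)|x-y|$.

Put $j=\min(d,3)$ and $\gamma=\min(d,5/2)$. Let $W$ be a $j\times(n+1)$ matrix of independent standard Gaussians. Set $D=\ell WF$, padded with zeros. Then

$$\mathbb E_Wk_D(x,y)=\big(1+\ell^2|F(x)-F(y)|^2\big)^{-j/2}\le\min\big(1,(\ell|F(x)-F(y)|)^{-\gamma}\big).$$

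Since $D=0$ on $A$, expanding $V$ over $A$ and $A^c$ gives

$$\Delta(D)=m(A)\int k(D(x),0)\rho(x)\,dx-\langle\nu|_{A^c},m|_{A^c}\rangle_D.$$

The second term is at most a constant times $\iint_{0<\rho(y)\le\rho(x)}k_D\,dx\,dy$ in absolute value. Since $\gamma<n-1$, summing Eq. S3 over dyadic radii gives

$$\int_{\{|\sigma|\le a\}}|x-y|^{-\gamma}\,dy\lesssim a.$$

Use this bound and $\operatorname{vol}\{|\sigma|\le a\}\lesssim a$, with $a=\rho(x)$. Both terms are then controlled by the same integral:

$$\mathbb E_W\Delta(D)\lesssim\int_{A^c}\rho\,\min\big(1,(\ell\rho)^{-\gamma}\big)\,dx\lesssim\sum_{i\ge0}4^{-i}\min\big(1,(\ell2^{-i})^{-\gamma}\big).$$

The sum is $O(\ell^{-1})$, $O(\ell^{-2}\log\ell)$ and $O(\ell^{-2})$ for $\gamma=1$, $2$ and $5/2$, respectively.

As $\Delta\ge0$, Markov's inequality gives a matrix $W$ with both $\|W\|\lesssim1$ and $\Delta(D)\le3\,\mathbb E_W\Delta(D)$. Taking $\ell$ to be a small constant multiple of $K$ makes $D$ $K$-Lipschitz.

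### C.3 Lower Bounds for the Repulsive Loss

Let $D$ be $K$-Lipschitz, translated so that $u_0=0$ in Eq. 6.

**Every $d$.** The function $g=k(D(\cdot),0)$ is $K$-Lipschitz. Consider a line of $I\times Y$. If $g\le1/2$ at its zero $z$, then $1-g\ge1/4$ on $[z,z+1/(4K)]$. Otherwise $g\ge1/4$ on $[z-1/(4K),z]$. By Eq. S4, each line contributes $\gtrsim K^{-2}$ to the left side of Eq. 6. Integrating over $Y$ gives $\Delta(D)\gtrsim K^{-2}$.

**The case $d=1$.** For $d\le2$ and $r\ge1$, a ball of radius $r$ is covered by $O(r^d)$ disjoint unit cubes. The kernel is bounded below on pairs in one cube. Eq. 5, the bound $\sigma_-\lesssim m$ and the Cauchy–Schwarz inequality give

$$\Delta(D)\gtrsim\|\sigma_-\|_D^2\gtrsim r^{-d}\,\big(\sigma_-\{|D|\le r\}\big)^2. \tag{S5}$$

Since $0\in D(\mathcal X)$, we have $|D|\le K\sqrt n$. Taking $r=K\sqrt n$ gives $\Delta(D)\gtrsim K^{-1}$ when $d=1$.

**The case $d=2$.** We may assume $\Delta(D)\le K^{-2}\log K$. Eq. 6 and Eq. S5 give

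$$\sigma_+\{|D|>1\}\lesssim K^{-2}\log K,\qquad\sigma_-\{|D|\le\sqrt K\}=o(1).$$

Every line of $I\times Y$ has both $\sigma_+$-integral and $\sigma_-$-integral $\gtrsim1$, by Eq. S4. So on at least half of the lines, $|D|$ takes both a value at most $1$ and a value at least $\sqrt K$. As $|D|$ is $K$-Lipschitz,

$$m\{r\le|D|\le r'\}\gtrsim(r'-r)/K\qquad(1\le r<r'\le\sqrt K). \tag{S6}$$

Let $\psi(w)=\sqrt{2/\pi}\,e^{-|w|^2}$ on $\mathbb R^2$. For a signed measure $\alpha$, put $\tilde\alpha(w)=\int\psi(w-D(x))\,d\alpha(x)$. A Gaussian integral gives $\|\alpha\|_D=\|\tilde\alpha\|_{L^2}$.

Take an annulus $\{r\le|w|<2r\}$ with $K^{1/4}\le r\le\sqrt K/2$. By Eq. S6, the integral of $\tilde m$ over it is

$$\gtrsim m\{r+1\le|D|\le2r-1\}\gtrsim r/K.$$

Its area is $O(r^2)$, so the integral of $\tilde m^2$ over it is $\gtrsim K^{-2}$. There are $\gtrsim\log K$ disjoint such annuli in $\Omega=\{|w|\ge K^{1/4}\}$. Thus

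$$\|\tilde m\|_{L^2(\Omega)}\gtrsim K^{-1}\sqrt{\log K}.$$

On the other hand, splitting $\sigma_+$ according to whether $|D|>1$ gives, for some $c>0$,

$$\|\widetilde{\sigma_+}\|_{L^2(\Omega)}\lesssim\sigma_+\{|D|>1\}+e^{-c\sqrt K}=o(K^{-1}).$$

The last term of Eq. 5 is therefore $\gtrsim K^{-2}\log K$.

### C.4 Comparison to the Attractive Loss

For the upper bound, let $T=\sqrt{\log K}$, and let $D$ be the scalar function $\ell(q-p)$ clipped to $[-T,T]$. It is $K$-Lipschitz if $\ell$ is a small constant multiple of $K$. By Eq. S3, the unclipped region has $|\nu|$-mass $O(T^2/K^2)$. Eq. 3 gives

$$\Delta(D)\lesssim T^2/K^2+e^{-2T^2}\lesssim K^{-2}\log K.$$

For the lower bound, let $d$ be arbitrary and let $D$ be $K$-Lipschitz. We may assume $\Delta(D)\le K^{-2}\log K$. Averaging in the first two terms of Eq. 3 gives points $u_\pm$ with

$$\nu_\pm\{|D-u_\pm|>1\}\lesssim\Delta(D). \tag{S7}$$

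The last term of Eq. 3 then gives $\Delta(D)\gtrsim\exp\big(-(|u_+-u_-|+2)^2/2\big)$. For large $K$, this forces $|u_+-u_-|\ge2+\sqrt{\log K}$.

Put $h=\sqrt{\log K}/(3K)$. On each line of $I\times Y$, the Lipschitz bound implies that $|D-u_+|>1$ throughout $[z,z+h]$, or that $|D-u_-|>1$ throughout $[z-h,z]$. Eq. S4 and Eq. S7 now give $\Delta(D)\gtrsim h^2\gtrsim K^{-2}\log K$. ∎
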